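# UNDECIDABILITY AND SHARP BOUNDS FOR THE PARAMETERS OF THE NON-STATIONARY MULTISPLITTING GAUSS–SEIDEL METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** The choice of the numbers of local iterations is investigated for the synchronous non-stationary multisplitting Gauss–Seidel method with disjoint blocks. These numbers are bounded by $Q$, and speed is measured by the asymptotic rate of convergence per global iteration. For nonsingular M–matrices, no choice is more than $\lceil Q/2\rceil$ times as fast as always performing $Q$ local iterations. For even $Q$ this factor is attained, even against the best choice that is constant in time. In particular, a constant choice is optimal when $Q\le2$. For every $Q\ge3$, however, it is undecidable whether a constant choice is optimal, already for two processors and strictly diagonally dominant rational M–matrices of a fixed order. For rational H–matrices, $Q\ge2$ and any fixed $0<\theta<1$, no algorithm can distinguish systems that some choice solves exactly in finitely many steps from systems on which every choice has convergence factor at least $\theta$. The matrices constructed are nonsymmetric.

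**Key words.** non-stationary multisplitting methods, Gauss–Seidel method, M–matrices, H–matrices, comparison theorems, lower spectral radius, undecidability.

## 1. Introduction

In this paper we ask how many local iterations each processor should perform when a nonsingular linear system

$$Ax=b,\qquad A\in\mathbb R^{n\times n},\tag{1.1}$$

is solved by a parallel multisplitting method. Such methods go back to O'Leary and White [12]. Bru, Elsner and Neumann [3] allowed the number of local iterations to vary, and proved convergence for monotone matrices. Mas, Migallón, Penadés and Szyld [10] treated H–matrices, and Fuster, Migallón and Penadés [5] obtained the corresponding theorems for AOR splittings.

We work with the multisplitting used in the experiments of [5, Section 5], with both relaxation parameters equal to one. The indices are divided into consecutive blocks $S_1,\dots,S_r$, and $E_j$ is the coordinate projection onto $S_j$. Let $D=\operatorname{diag}(A)$ and $A=D-L_j-V_j$. Here $-L_j$ agrees with $A$ on the strictly lower triangular part of the $j$th diagonal block and vanishes elsewhere.

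**Algorithm 1.** (Non-stationary Multisplitting Gauss–Seidel.)

> Choose $x^{(0)}$. For $l=0,1,\dots$
>
> 1. Each processor $j$ sets $y_j^{(0)}=x^{(l)}$ and solves $(D-L_j)y_j^{(k)}=V_jy_j^{(k-1)}+b$ for $k=1,\dots,q(l,j)$.
> 2. The results are combined into $x^{(l+1)}=\sum_{j=1}^rE_jy_j^{(q(l,j))}$.

Thus a processor performs Gauss–Seidel sweeps on its own block and Jacobi sweeps on its copy of the other components. The error satisfies $\epsilon^{(l)}=\Pi_l\epsilon^{(0)}$, where

$$\Pi_l=H^{(l-1)}\cdots H^{(0)},\qquad H^{(l)}=\sum_{j=1}^rE_j\big[(D-L_j)^{-1}V_j\big]^{q(l,j)}.$$

We call a family $q$ of integers $q(l,j)\ge1$ a *schedule*. It is a *$Q$-schedule* if all $q(l,j)\le Q$, and it is *constant* if $q(l,j)$ depends only on $j$. Its convergence factor is

$$\gamma(q)=\limsup_{l\to\infty}\|\Pi_l\|^{1/l},$$

and its rate is $-\log\gamma(q)$. We write $\gamma_k$ for the factor of the schedule $q\equiv k$.

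For an H–matrix every schedule converges [5, Theorem 4.1]. In the experiments of [5], larger parameters gave fewer global iterations. That paper ends by pointing out that little is understood about how to find optimal schedules, or even good ones. We determine limits on what can be proved in this direction.

The closest comparison results we know concern two-stage methods. Under suitable hypotheses, more inner iterations give a smaller spectral radius; see Lanzkron, Rose and Szyld [9] and Castel, Migallón and Penadés [4]. Algorithm 1 behaves differently. For nonsingular M–matrices and even $Q$, passing from $Q$ to $Q+1$ local iterations can divide the rate by $Q/2$, and by no more. The same number is the largest gain of a $Q$-schedule over the best constant one.

The number $\inf\gamma(q)$, taken over all $Q$-schedules, is the lower spectral radius of a finite set of matrices. For arbitrary integer matrices, Paterson [13] showed that the existence of a zero product is undecidable. Tsitsiklis and Blondel [14] deduced that the lower spectral radius cannot be approximated. Undecidability results for nonnegative matrices can be found in [2] and [7, Chapter 2]. Jungers, D'Innocenzo and Di Benedetto [8] gave one for systems with switching delays, using coefficients that depend on the delay.

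These results do not settle our question, because the matrices $H^{(l)}$ all come from one matrix $A$ and cannot be prescribed freely. Indeed, for M–matrices and $Q=2$ the schedule $q\equiv2$ turns out to be always optimal. Our main result is that, for M–matrices, optimality of a constant schedule becomes undecidable at $Q=3$. For H–matrices, even the approximation of the optimal factor is impossible at $Q=2$.

Section 2 collects the tools we need. In Section 3 we show that Algorithm 1 with two processors can simulate difference equations whose delays are controlled by the schedule. Section 4 contains the comparison theorem and the two undecidability theorems. The last section gives the extremal examples.

## 2. Preliminaries

Inequalities and absolute values are taken entrywise, and $\mathbf 1$ is a vector of ones. We refer to [1] and [16] for M–matrices and H–matrices.

Replacing $A$ by $D^{-1}A$ does not change $H^{(l)}$, so we assume $A=I-B$, where $B=(b_{ii'})$ has zero diagonal. Then $A$ is an H–matrix if and only if $\rho(|B|)<1$. It is a nonsingular M–matrix if in addition $B\ge O$.

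A positive diagonal similarity of $A$ induces the same similarity of every $\Pi_l$. If $A$ is an H–matrix and $x=(I-|B|)^{-1}\mathbf 1$, then $\operatorname{diag}(x)^{-1}A\operatorname{diag}(x)$ is strictly diagonally dominant by rows. It is rational if $A$ is. Hence we need not verify diagonal dominance in our constructions.

We describe iteration matrices by walks, as was done for Gauss–Seidel splittings by Gemignani and Poloni [6]. A *walk* is a sequence of indices, or *nodes*, $i_0,i_1,\dots$. The *weight* of a finite walk is the product of the entries $b_{i_ti_{t+1}}$. A step $i\to i'$ is *$j$-free* if $i,i'\in S_j$ and $i'<i$.

A *leg of size $k$* is a walk that starts in some block $S_j$ and has exactly $k$ steps that are not $j$-free, its last step being one of them. It is a *leg of iteration $l$* if $k=q(l,j)$.

If we cut a walk at every step that is not free for any $j$, it falls into pieces $R_0,R_1,\dots$, called *runs*. A run is a decreasing sequence inside one block. We put $c_j(R)=1$ if $R$ lies in $S_j$. Otherwise $c_j(R)$ is the number of nodes of $R$.

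**Lemma 2.1.**

(a) *The $(i,i')$ entry of $\Pi_l$ is the total weight of the walks from $i$ to $i'$ that consist of successive legs of iterations $l-1,l-2,\dots,0$.*

(b) *Along an infinite walk, a leg of size $k$ that starts anywhere in $R_m\subset S_j$ ends in $R_{m'}$, where $m'>m$ is the largest integer such that*

$$1+\sum_{m<t<m'}c_j(R_t)\le k.\tag{2.1}$$

*Proof.* Part (a) follows from $(I-L_j)^{-1}V_j=\sum_{t\ge0}L_j^t(B-L_j)$. For (b), the left side of (2.1) counts the steps that are not $j$-free up to the first node of $R_{m'}$. $\square$

An *instance of Post's problem* consists of five pairs $(g_a,h_a)$, $1\le a\le5$, of words over $\{1,2\}$. A *solution* is a nonempty word $a_1\cdots a_m$ such that $g_{a_1}\cdots g_{a_m}=h_{a_1}\cdots h_{a_m}$.

**Theorem 2.2.** *No algorithm decides whether an instance of Post's problem has a solution.*

*Proof.* See Neary [11]. $\square$

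The next lemma is a variant of Paterson's encoding [13]. Let $u$ be the first unit vector of $\mathbb R^{13}$.

**Lemma 2.3.** *From an instance of Post's problem and a rational $c\ge0$, one can compute $G_1,\dots,G_6\in\mathbb Q^{13\times13}$ such that the function $f(a_1\cdots a_m)=(G_{a_m}\cdots G_{a_1}u)_{13}$ has the following properties.*

(a) *It vanishes except on words $6w6$ with $w$ over $\{1,\dots,5\}$, and $f(66)=c$.*

(b) *For nonempty such $w$, $f(6w6)=-1$ if $w$ is a solution, and $f(6w6)\ge0$ otherwise.*

*Proof.* Let $\nu(g)$ be the value of a word $g$ in base 3. This map is injective on words over $\{1,2\}$. The matrix

$$P_a=\begin{pmatrix}3^{|g_a|}&0&\nu(g_a)\\0&3^{|h_a|}&\nu(h_a)\\0&0&1\end{pmatrix}$$

maps $(\nu(g),\nu(h),1)^T$ to $(\nu(gg_a),\nu(hh_a),1)^T$. With $\alpha=(1,-1,0)^T$ and $\beta=(0,0,1)^T$, put

$$\hat P_a=(P_a\otimes P_a)\oplus1\oplus0,\qquad\hat\alpha=(\alpha\otimes\alpha,\,-1,\,1+c),\qquad\hat\beta=(\beta\otimes\beta,\,1,\,1).$$

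Then $\hat\alpha^T\hat\beta=c$, and for $m\ge1$

$$\hat\alpha^T\hat P_{a_m}\cdots\hat P_{a_1}\hat\beta=\big(\nu(g_{a_1}\cdots g_{a_m})-\nu(h_{a_1}\cdots h_{a_m})\big)^2-1.$$

Take $G_a=0\oplus\hat P_a\oplus0$ for $a\le5$. Let $G_6$ map $(t,x,t')\in\mathbb R\times\mathbb R^{11}\times\mathbb R$ to $(0,t\hat\beta,\hat\alpha^Tx)$. $\square$

We encode words by time intervals. Fix positive integers $k_1<\dots<k_6<2k_1$. Let $\pi_l\in\{0,1\}$, $l\in\mathbb Z$, vanish for negative $l$, and call $l$ a *pulse* if $\pi_l=1$. Pulses $t_0<\dots<t_m$, not necessarily consecutive, *spell* $a_1\cdots a_m$ if $t_i-t_{i-1}=k_{a_i}$ for all $i$. Suppose that, for scalars $\varepsilon$ and $\phi_l$,

$$\eta^{(l)}=\varepsilon\pi_l\Big(\phi_lu+\sum_{a=1}^6G_a\eta^{(l-k_a)}\Big).$$

Repeated substitution gives

$$\eta^{(l)}_{13}=\sum\varepsilon^{m+1}f(a_1\cdots a_m)\,\phi_{t_0},\tag{2.2}$$

where the sum is over all spelled words with $t_m=l$.

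To *play* $6w6$ is to place pulses that spell it, with no other pulse within distance $k_6$ of any of them. Since $k_6<2k_1$, these pulses spell only contiguous subwords of $6w6$. By Lemma 2.3(a), only the whole word can then contribute to (2.2), and it does so at its last pulse.

## 3. Non-stationary methods as delay equations

In this section $r=2$, $Q\ge2$, and $q$ is a $Q$-schedule. We put $q(l,j)=Q$ for $l<0$. We use three kinds of runs:

- $\mathsf X$ has $Q$ nodes and lies in $S_1$;
- $\mathsf Y$ has $Q$ nodes and lies in $S_2$;
- $\mathsf Z$ has one node and lies in $S_2$.

A *pattern* is a string of these symbols that begins and ends with $\mathsf X$. A *network* is a finite directed multigraph, with loops allowed, in which each arc $e$ has a pattern and a real weight $\beta_e$. Let $T$ be one more than the greatest length of its patterns.

A network defines a matrix $B$ as follows. Replace every vertex by a run $\mathsf Y$. Replace every arc $e:v\to v'$ by the chain of runs given by its pattern, leading from the last node of $v$ to the first node of $v'$. The step from $v$ into this chain has entry $\beta_e$. All other steps just described, including those inside runs, have entry 1. The remaining entries are zero.

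Within each block, number the runs one after another, respecting their order along each chain, and number the nodes of each run decreasingly. Then a step between two runs is never free. Thus the prescribed runs are runs in the sense of Section 2.

By (2.1), no leg crosses a run of $Q$ nodes outside the block in which the leg starts. Hence a leg starting in a vertex ends in the first $\mathsf X$ of an arc. A leg starting in a chain cannot cross both its last $\mathsf X$ and the following vertex.

Consequently, if we leave $v$ along $e:v\to v'$ by legs of iterations $l-1,l-2,\dots$, one of these legs ends in $v'$. The number of legs used is the *delay* $\tau_e(l)$. It satisfies $2\le\tau_e(l)\le T$. We associate with the network the equations

$$z_v^{(l)}=\sum_{e:v\to v'}\beta_e\,z_{v'}^{(l-\tau_e(l))}.\tag{3.1}$$

**Lemma 3.1.** *Apply Algorithm 1 to $A=I-B$.*

(a) *For $l\ge1$, the vector $\epsilon^{(l)}=\Pi_l\epsilon^{(0)}$ has a common value $z_v^{(l)}$ on the nodes of each vertex $v$. For $l>T$ these values satisfy (3.1), and every component of $\epsilon^{(l)}$ equals some $z_v^{(t)}$ with $l-T\le t\le l$.*

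(b) *Every solution of (3.1) on $\mathbb Z$ arises in this way from some $\epsilon^{(0)}$.*

(c) *If $W=\big(\sum_{e:v\to v'}|\beta_e|\big)_{v,v'}$ satisfies $\rho(W)<1$, then $A$ is an H–matrix.*

*Proof.* Walks of nonzero weight branch only at the last node of a vertex, and all other steps have weight 1. So (a) follows from Lemma 2.1.

For (b), define $\epsilon_i^{(l)}=z_v^{(l)}$ if $i$ belongs to the vertex $v$. If $i$ belongs to a chain ending at $v'$, define $\epsilon_i^{(l)}=z_{v'}^{(l-m)}$, where $m$ legs of iterations $l-1,l-2,\dots$ lead from $i$ into $v'$. Splitting off the first leg gives $\epsilon^{(l)}=H^{(l-1)}\epsilon^{(l-1)}$.

For (c), group walks by the number of whole arcs they traverse. Convergence of $\sum W^m$ then implies convergence of $\sum|B|^m$. $\square$

We need five families of patterns. To state their delays, put

$$\sigma_l=Q-q(l-2,1).$$

Thus $\sigma_l=0$ for $l\le1$. We call $\sigma$ *sparse* if any four consecutive terms have sum at most 1.

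**Lemma 3.2.** *Let $k\ge2$ be even. For $\mathcal U_k$, assume also $k\ge4$ and $Q\ge3$. The following patterns have the stated delays.*

| Name | Pattern | Delay $\tau(l)$ |
|---|---|---|
| $\mathcal N_k$ | $\mathsf X(\mathsf{YX})^{k/2-1}$ | $k$ |
| $\mathcal F_k$ | $\mathsf X^2(\mathsf{YX})^{k/2-1}$ | $k+1$ if $q(l-2,1)=1$, otherwise $k$ |
| $\mathcal D_k$ | $\mathsf X^Q(\mathsf{YX})^{k/2-1}$ | $k+\sigma_l$, if $\sigma$ is sparse |
| $\mathcal U_k$ | $\mathsf X^Q\mathsf{ZX}(\mathsf{YX})^{k/2-2}$ | $k-\sigma_l$, if $\sigma$ is sparse |
| $\mathcal P_6$ | $\mathsf X^{5Q-1}$ | $6$ if $\sigma_l+\dots+\sigma_{l-4}\le1$, otherwise at least $7$ |

*For every $Q$-schedule, these delays depend only on the $\sigma_t$ with $l-T<t\le l$.*

*Proof.* Every $\mathsf Y$ and $\mathsf Z$ is followed by an $\mathsf X$. Hence a leg starting in $S_2$ advances exactly one run, whatever its size. This proves the last assertion and shows that each factor $\mathsf{YX}$ adds two legs.

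The second leg starts in the first $\mathsf X$ and has size $Q-\sigma_l$. The first three rows now follow from (2.1).

For $\mathcal U_k$ it suffices to take $k=4$. If $\sigma_l=0$, the second leg ends in $\mathsf Z$, the third in the last $\mathsf X$, and the fourth in the vertex. If $\sigma_l=1$, the second leg ends in the $Q$th $\mathsf X$. By sparseness the third has size $Q\ge3$. It starts in $S_1$, so it crosses both $\mathsf Z$ and $\mathsf X$ and ends in the vertex.

Finally, the delay of $\mathcal P_6$ is $1+m$, where $m$ is least with $q(l-2,1)+\dots+q(l-1-m,1)\ge5Q-1$. Since $4Q<5Q-1$, the last row follows. $\square$

Note that on $\mathcal U_k$, omitting a local iteration *shortens* the delay. This is the only place where $Q\ge3$ is needed.

It is convenient to fix $\zeta\ne0$ and substitute $z^{(l)}=\zeta^l\xi^{(l)}$. We let the name of a pattern with subscript $k$ also denote the operator on sequences

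$$\xi\ \longmapsto\ \big(\zeta^{k-\tau(l)}\xi^{(l-\tau(l))}\big)_l.\tag{3.2}$$

An arc $v\to v'$ of weight $\zeta^k\beta$ contributes to the equation for $\xi_v$ the image of $\xi_{v'}$ under (3.2), multiplied by $\beta$. We may therefore specify a network by writing linear equations in these operators.

## 4. Convergence

We first bound what can be gained by choosing a schedule for an M–matrix. The number of processors is arbitrary.

**Theorem 4.1.** *Let $A$ be a nonsingular M–matrix. Let $q$ be a $Q$-schedule, and let $q'$ be a schedule with all $q'(l,j)\ge Q$. Then*

$$\gamma(q')^{\lceil Q/2\rceil}\le\gamma(q).$$

*In particular $\gamma_Q^{\lceil Q/2\rceil}\le\gamma(q)$, and $q\equiv Q$ is an optimal $Q$-schedule if $Q\le2$.*

*Proof.* Put $\kappa=\lceil Q/2\rceil$. Fix an infinite walk and a leg of size at most $Q$ from $R_m\subset S_j$ to $R_{m'}$. By (2.1), $m'-m\le Q$. Moreover, every run strictly between $R_m$ and $R_{m'}$ that has at least $Q$ nodes lies in $S_j$.

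We claim that $\kappa$ legs of size at least $Q$, starting in any $R_t$ with $m\le t<m'$, reach or pass $R_{m'}$. If $R_t\subset S_j$, one leg suffices by (2.1); this covers $t=m$. One leg also suffices if $t=m'-1$.

Otherwise, either the first leg advances at least two runs, or it ends in $R_{t+1}$. In the latter case $R_{t+1}$ has at least $Q$ nodes. It therefore lies in $S_j$, and a second leg suffices. By induction on $m'-t$, the number of legs needed for $t>m$ is at most

$$1+\lfloor(m'-t)/2\rfloor\le1+\lfloor(Q-1)/2\rfloor=\kappa.$$

This proves the claim. Applying it repeatedly, we see that a walk which has completed $\kappa l+1$ legs of size at least $Q$ has also completed $l$ legs of size at most $Q$.

After a diagonal similarity, $B$ is substochastic and defines a Markov chain with killing. By Lemma 2.1(a), $(\Pi_l\mathbf 1)_i$ is the probability that the chain started at $i$ completes its $l$ legs before being killed. Writing $\Pi_l'$ for the products belonging to $q'$, we obtain

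$$\|\Pi'_{\kappa l+1}\|_\infty\le\|\Pi_l\|_\infty.$$

Every iteration matrix is substochastic as well, so $\|\Pi'_l\|_\infty$ is nonincreasing. Taking roots completes the proof. $\square$

Our main theorem shows that the last assertion of Theorem 4.1 cannot be extended beyond $Q=2$, even by a decidable characterization of the exceptions.

**Theorem 4.2.** *Let $Q\ge3$ and $r=2$. From an instance of Post's problem one can compute a strictly diagonally dominant rational M–matrix, whose order and block sizes depend only on $Q$, with the following properties.*

(a) *$\gamma_Q=1/2$, and $\gamma(q)\ge1/2$ for every constant $Q$-schedule.*

(b) *If the instance has no solution, then $\gamma(q)\ge1/2$ for every $Q$-schedule.*

(c) *If the instance has a solution, then $\gamma(q)<1/2$ for some periodic $Q$-schedule.*

*Hence it is undecidable for such matrices whether a constant $Q$-schedule minimizes $\gamma$ over all $Q$-schedules.*

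*Proof.* The matrices $G_a$ have entries of both signs, so we represent their action by small deviations from a positive vector. This idea is familiar from probabilistic automata; see Turakainen [15]. One further unknown will penalize schedules that are not sparse.

(i) *The network.* Take $c=0$ in Lemma 2.3, $k_a=9+2a$ and $\zeta=1/2$. For $k=4,6,\dots,20$ put

$$M_k=\sum_{a:\,k_a>k}2^{k-k_a}G_a.$$

For a matrix $M$ with positive and negative parts $M_+,M_-\ge O$, and a vector $\eta$, write

$$M^\sharp=\begin{pmatrix}M_+&M_-\\M_-&M_+\end{pmatrix},\qquad M^\flat=(-M)^\sharp,\qquad\tilde\eta=\begin{pmatrix}\eta\\-\eta\end{pmatrix}.$$

Then $M^\sharp\tilde\eta=-M^\flat\tilde\eta=\widetilde{M\eta}$ and $M^\sharp\mathbf 1=M^\flat\mathbf 1$. Define vectors in $\mathbb R^{26}$ by

$$d=\sum_kM_k^\sharp\mathbf 1,\qquad d'=d+2(\mathbf 1-\tilde u),\qquad d''=\mathbf 1-\varepsilon(2d+\mathbf 1+d').$$

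Here $\varepsilon>0$ is rational and satisfies $\varepsilon\|2d+\mathbf 1+d'\|_\infty\le4^{-T}$, where $T=\max\{5Q,Q+19\}$. Thus $d,d'\ge0$ and $d''\ge\frac12\mathbf 1$. Put $\delta=2^{-T-3}$.

The network has 28 vertices, with unknowns $\xi=(s,p,y)\in\mathbb R\times\mathbb R\times\mathbb R^{26}$ and equations

$$s=(\tfrac12-\delta)\mathcal N_2s+\tfrac12\mathcal N_2p+\delta\,\mathcal N_2y_{13},\tag{4.1}$$

$$p=\tfrac12\mathcal N_2p+\tfrac12\mathcal P_6s,\tag{4.2}$$

$$y=\varepsilon\sum_k\big(M_k^\sharp\mathcal D_k+M_k^\flat\mathcal U_k\big)y+\varepsilon\mathbf 1\,\mathcal D_4s+\varepsilon d'\,\mathcal U_4s+d''\mathcal N_2s.\tag{4.3}$$

We keep arcs of weight zero, so the block sizes depend only on $Q$. The displayed coefficients are nonnegative and sum to 1 in each scalar equation. Hence $B\ge O$ and $\|W\|_\infty\le1/4$. By Lemma 3.1(c), $A$ is a nonsingular M–matrix.

For $q\equiv Q$, all the operators are pure shifts. Every solution $\xi$ is then bounded, and Lemma 3.1(a) gives $\gamma_Q\le1/2$.

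(ii) *The response to $s\equiv1$.* Fix a $Q$-schedule. Let $\bar p,\bar y$ solve (4.2) and (4.3) with $s\equiv1$, all components being 1 for $l\le1$. By (3.2), the terms of (4.3) that carry the factor $\varepsilon$ have coefficients summing to at most $2^T4^{-T}=2^{-T}$ in each row. Induction gives

$$\tfrac12\mathbf 1\le\bar y^{(l)}\le2\cdot\mathbf 1,\qquad\bar p^{(l)}\ge1.\tag{4.4}$$

For $\bar\xi=(1,\bar p,\bar y)$, the right side of (4.1) at time $l+2$ is $1+\Lambda_l$, where

$$\Lambda_l=\tfrac12(\bar p^{(l)}-1)+\delta(\bar y_{13}^{(l)}-1).$$

Suppose now that $\sigma$ is sparse. We claim that $\bar y=\mathbf 1+\tilde\eta$, where

$$\eta^{(l)}=\varepsilon\sigma_l\Big(u+\sum_aG_a\eta^{(l-k_a)}\Big).\tag{4.5}$$

Substitute this expression in (4.3). By Lemma 3.2, $\mathcal D_k1=1+\sigma$ and $\mathcal U_k1=1-\sigma/2$. The terms not involving $\eta$ therefore add up to

$$\varepsilon(1+\sigma_l)(d+\mathbf 1)+\varepsilon(1-\tfrac12\sigma_l)(d+d')+d''=\mathbf 1+\varepsilon\sigma_l\tilde u.$$

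For the other terms, summation over even $k$ telescopes:

$$\begin{aligned}\sum_kM_k\big((\mathcal D_k-\mathcal U_k)\eta\big)^{(l)}&=\sigma_l\sum_a2^{-k_a}G_a\sum_{4\le k<k_a}\big(2^{k+1}\eta^{(l-k-1)}-2^{k-1}\eta^{(l-k+1)}\big)\\&=\sigma_l\sum_aG_a\big(\eta^{(l-k_a)}-2^{3-k_a}\eta^{(l-3)}\big).\end{aligned}$$

Sparseness gives $\sigma_l\eta^{(l-3)}=0$, and the claim follows. By (2.2), for sparse $\sigma$,

$$\bar y_{13}^{(l)}=1+\sum\varepsilon^{|w|+1}f(w),\tag{4.6}$$

summed over the words spelled by pulses of $\sigma$ ending at $l$.

(iii) *The lower bounds.* Assume that the instance has no solution or that $q$ is constant. We show that $\Lambda_l\ge0$ for every $l$.

Call $t$ *crowded* if $\sigma_t+\dots+\sigma_{t-4}\ge2$. Let $m\ge0$ be least such that $t_0=l-2m$ is crowded. If there is no such $m$, put $t_0=-\infty$. Let $\sigma^*$ agree with $\sigma$ on $(t_0,l]$ and vanish elsewhere, and let $y^*$ be the corresponding response from (ii).

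The part of any four consecutive integers that lies in $(t_0,l]$ is contained in a window $[t-4,t]$ with $t\in(t_0,l]$ and $t\equiv l\pmod2$, unless it is empty. No such $t$ is crowded, so $\sigma^*$ is sparse.

If the instance has no solution, then $f\ge0$. If $q$ is constant, the support of $\sigma^*$ is an interval and thus has at most one point. In both cases (4.6) gives $y_{13}^{*(l)}\ge1$. When $t_0=-\infty$, we have $\bar y^{(l)}=y^{*(l)}$, and $\Lambda_l\ge0$ follows.

Let $t_0$ be finite. Then

$$\|\bar y^{(t)}-y^{*(t)}\|_\infty\le2^{t_0+T+1-t},\qquad t\le l.\tag{4.7}$$

For $t\le t_0+T$ this follows from (4.4). For later $t\le l$, the two sequences satisfy the same equation, by the last assertion of Lemma 3.2. Their difference is therefore at most $2^{-T}$ times the largest of the preceding $T$ differences. Thus (4.7) follows by induction.

Since $t_0$ is crowded, $(\mathcal P_61)^{(t_0)}\ge2$, while $\mathcal P_61\ge1$ at all times. Equation (4.2) gives $\bar p^{(l)}-1\ge2^{-m-1}$. Together with (4.7), this yields

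$$\Lambda_l\ge2^{-m-2}-\delta\,2^{T+1-2m}=\tfrac14(2^{-m}-4^{-m})\ge0.$$

Now let $\xi$ solve all of (4.1)–(4.3), with every component equal to 1 for $l\le1$. The coefficients are nonnegative and $\Lambda\ge0$, so induction gives $\xi\ge\bar\xi$. In particular $s^{(l)}\ge1$. By Lemma 3.1(b), $\gamma(q)\ge1/2$. This proves (a) and (b).

(iv) *A faster schedule.* Let $w$ be a solution. Put $q(l,2)=Q$. Let $q(l,1)\in\{Q-1,Q\}$ have a sufficiently large odd period $N$, and let $\sigma$ play $6w6$ once in each period.

No time is crowded, so $\bar p\equiv1$. By (4.6), $\Lambda_l$ vanishes except once per period, when it equals $-\chi$ with $\chi=\delta\varepsilon^{|w|+3}$.

Let $\xi$ come from an arbitrary initial error. Take $l\ge T+N$, and choose $K$ such that $|\xi^{(t)}|\le K\bar\xi^{(t)}$ for $l-T<t\le l$. Put $\Delta=K\bar\xi-|\xi|$. The triangle inequality and induction give $\Delta^{(t)}\ge0$ for $t>l$. For the $s$-component they give

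$$\Delta_s^{(t)}\ge\tfrac14\Delta_s^{(t-2)}-K\Lambda_{t-2}.$$

Since $N$ is odd, $\Delta_s\ge K\chi$ at two times of opposite parity in $(l,l+2N]$. Consequently

$$\Delta_s^{(t)}\ge K\chi4^{-N-T},\qquad l+2N<t\le l+2N+2T.$$

Each scalar equation in (4.2) and (4.3) contains a value of $s$, at most $T$ steps old, with coefficient at least $1/2$. So at the last $T$ of these times, all components of $\Delta$ are at least $\frac12K\chi4^{-N-T}$. As no component of $\bar\xi$ exceeds 2, at those times

$$|\xi^{(t)}|\le K\big(1-\chi4^{-N-T-1}\big)\bar\xi^{(t)}.$$

Repeating the argument shows that $\xi$ decays geometrically, at a rate independent of the initial error. Lemma 3.1(a) gives $\gamma(q)<1/2$. This proves (c), and the final assertion follows from Theorem 2.2. $\square$

For M–matrices, Theorem 4.1 still supplies a schedule within a known factor of the optimum. We now show that, for H–matrices, the optimal factor cannot even be estimated.

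**Theorem 4.3.** *Let $Q\ge2$ and $r=2$, and let $0<\theta<\theta'<1$ be rational. From an instance of Post's problem one can compute a strictly diagonally dominant rational matrix and a partition into two blocks with the following properties.*

(a) *If the instance has no solution, then $\theta\le\gamma(q)\le\theta'$ for every $Q$-schedule.*

(b) *If the instance has a solution, then some $2$-schedule gives $\Pi_l=O$ for some $l$. Thus Algorithm 1 solves (1.1) exactly in $l$ global iterations, for every $b$ and $x^{(0)}$.*

*Hence no algorithm distinguishes these two behaviors.*

*Proof.* Put $\zeta=-\theta$ and $\lambda=1/\theta$, and take $c=1/(\lambda^2-1)$ in Lemma 2.3. Let $k_a=g+2(a-1)$, where $g\ge12$ is an even integer to be chosen. Let $\pi_l=1$ if $q(l-2,1)=1$, and $\pi_l=0$ otherwise. For every $Q$-schedule, Lemma 3.2 and (3.2) give

$$\big((\mathcal N_k-\mathcal F_k)\xi\big)^{(l)}=\pi_l\big(\xi^{(l-k)}+\lambda\xi^{(l-k-1)}\big).$$

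So there is a network with unknowns $(s,y)\in\mathbb R\times\mathbb R^{13}$ and equations

$$s^{(l)}=s^{(l-2)}+y_{13}^{(l-2)},\tag{4.8}$$

$$y^{(l)}=\pi_l\Big[\big(s^{(l-g)}+\lambda s^{(l-g-1)}\big)u+\sum_aG_a\big(y^{(l-k_a)}+\lambda y^{(l-k_a-1)}\big)\Big].\tag{4.9}$$

Let $T_e$ be the largest possible delay of the arc $e$, and put

$$W'=\Big(\sum_{e:v\to v'}|\beta_e|(\theta')^{-T_e}\Big)_{v,v'}\ge W.$$

As $g\to\infty$, the rows of $W'$ belonging to $y$ tend to zero. The row belonging to $s$ is fixed and has diagonal entry $(\theta/\theta')^2$. Thus $\rho(W')<1$ for large $g$. Such a $g$ can be found by testing whether $I-W'$ has a nonnegative inverse.

By Lemma 3.1(c), $A$ is an H–matrix. Choose $x>0$ with $W'x\le x$. Induction in (3.1) gives $|z^{(l)}|\le C(\theta')^lx$ for some $C$. Hence $\gamma(q)\le\theta'$ for every $Q$-schedule.

(i) *The instance has no solution.* Take the solution of (4.8) and (4.9) with $s^{(l)}=1$ and $y^{(l)}=0$ for $l\le1$. Repeated substitution in (4.9) expresses $y_{13}^{(l)}$ as a nonnegative combination of products $f(w)s^{(t)}$ with $t<l$. Since $f\ge0$, induction gives $y_{13}^{(l)}\ge0$ and $s^{(l)}\ge1$. By Lemma 3.1(b), $\gamma(q)\ge\theta$.

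(ii) *The instance has a solution $w$.* Let the initial error be arbitrary. After a long interval without pulses, $y$ vanishes, and $s$ takes a value $s_0$ at even times and a value $s_1$ at odd times.

Play a word $6w'6$ at even times. Then $y$ vanishes at odd times, so the terms $y^{(l-k_a-1)}$ contribute nothing to (4.9), and (2.2) applies. After another long pause, the net effect is

$$s_0\longmapsto s_0+f(6w'6)(s_0+\lambda s_1),$$

with $s_1$ unchanged. Playing the word at odd times interchanges the roles of $s_0$ and $s_1$.

Now play $6w6$ at even times, $66$ at odd times, and $6w6$ at even times again, with long pauses between them. Since $f(6w6)=-1$ and $f(66)=1/(\lambda^2-1)$, we obtain

$$(s_0,s_1)\longmapsto(-\lambda s_1,s_1)\longmapsto(-\lambda s_1,0)\longmapsto(0,0).$$

All vertex values vanish from then on, and by Lemma 3.1(a) the error eventually vanishes too. The schedule is independent of the initial error, and it can be taken with values in $\{1,2\}$. $\square$

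**Remarks:**

1. No computable function of the matrix bounds the period needed in Theorem 4.2(c). Otherwise one could list the finitely many schedules up to that period and test whether $\rho(\Pi_N)<2^{-N}$ for each period $N$.

2. Taking $\theta$ near 1 in Theorem 4.3 shows that, for rational H–matrices and $Q\ge2$, no algorithm approximates the optimal factor to within a fixed error less than $1/2$. The distinction between finite termination and its absence does not depend on the cost assigned to a local iteration. Theorems 4.1 and 4.2, in contrast, concern only the rate per global iteration.

3. For symmetric nonsingular M–matrices the gain over $q\equiv Q$ is at most 2, in analogy with Kahan's bound for the Gauss–Seidel method; see [16, Section 4.4]. A leg of size $Q$ has at least $Q$ steps, so $\gamma_Q\le\rho(B)^Q$. Also, $B$ is diagonally similar to a symmetric matrix $\hat B\ge O$. By reversal, the walks of $2Ql$ steps with at least $Ql$ increasing steps carry at least half of the weight $\mathbf 1^T\hat B^{2Ql}\mathbf 1\ge\rho(B)^{2Ql}$. Each of them completes $l$ legs of any $Q$-schedule. The similarity changes weights by bounded factors, so $\gamma(q)\ge\rho(B)^{2Q}\ge\gamma_Q^2$. We do not know whether the undecidability in Theorem 4.2 persists for symmetric matrices.

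## 5. Examples

The improvement established in Theorem 4.2(c) is very small. We now show that large improvements also occur, and that the exponent in Theorem 4.1 cannot be lowered for even $Q$.

Fix $0<\theta<1$. For $k\ge2$, let $C_k$ be the $k\times k$ matrix with ones on the subdiagonal, $\theta$ in position $(1,k)$, and zeros elsewhere. Since $C_k^k=\theta I$, the matrix $I-C_k$ is a nonsingular M–matrix. We take $S_1=\{1,\dots,k-1\}$ and $S_2=\{k\}$.

**Theorem 5.1.** *Let $Q\ge2$.*

(a) *If $Q$ is even, then $I-C_{Q+1}$ has $\gamma_Q=\theta^{Q/2}$ and $\gamma_{Q+1}=\theta$.*

(b) *There is a nonsingular M–matrix with two blocks for which every constant $Q$-schedule has $\gamma(q)\ge\theta$, while a $Q$-schedule of period two has $\gamma(q)=\theta^{\lfloor Q/2\rfloor}$.*

*Proof.* One turn around the cycle of $C_k$ has weight $\theta$ and consists of two runs. By Lemma 2.1, a leg of even size $2m$ starting in $S_1$ ends in $S_1$ and has weight $\theta^m$. A leg of size $m$ starting at the node $k$ has exactly $m$ steps. It returns to that node if and only if $k$ divides $m$.

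For (a), all legs of size $Q$ after the first start in $S_1$. Hence $\gamma_Q=\theta^{Q/2}$. A leg of size $Q+1$ from the last node returns to it with weight $\theta$, so $\gamma_{Q+1}\ge\theta$. Theorem 4.1 gives the reverse inequality.

For (b), let $B$ be the direct sum of $C_2,\dots,C_Q$ and of one more copy of $C_2$, both of whose nodes are placed in $S_2$. List the nodes of $S_1$ first, preserving the order within each block. In the additional copy, a leg of size $m$ has weight $\theta^m$.

Consider a constant schedule with $q(l,2)=k$. If $k\ge2$, the summand $C_k$ gives $\gamma(q)\ge\theta$. If $k=1$, the additional copy gives the same bound.

Now take $q(l,1)=2\lfloor Q/2\rfloor$, and let $q(l,2)$ alternate between $Q$ and $Q-1$. No $k\ge2$ divides both of these numbers. Thus, in each of $C_2,\dots,C_Q$, all legs after the second start in $S_1$, and the factor is $\theta^{\lfloor Q/2\rfloor}$. The additional copy has the smaller factor $\theta^{Q-1/2}$. $\square$

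For instance, on the $5\times5$ M–matrix $I-C_5$, five local iterations require asymptotically twice as many global iterations as four. By Theorems 4.1 and 5.1, the largest possible gain of a $Q$-schedule over the best constant one, for nonsingular M–matrices, is exactly $Q/2$ when $Q$ is even. For odd $Q$ it lies between $(Q-1)/2$ and $(Q+1)/2$.

## REFERENCES

[1] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, Academic Press, New York, 1979.

[2] V. D. Blondel and J. N. Tsitsiklis, *The boundedness of all products of a pair of matrices is undecidable*, Systems Control Lett., 41 (2000), pp. 135–140.

[3] R. Bru, L. Elsner, and M. Neumann, *Models of parallel chaotic iteration methods*, Linear Algebra Appl., 103 (1988), pp. 175–192.

[4] M. J. Castel, V. Migallón, and J. Penadés, *On parallel two-stage methods for Hermitian positive definite matrices with applications to preconditioning*, Electron. Trans. Numer. Anal., 12 (2001), pp. 88–112.

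[5] R. Fuster, V. Migallón, and J. Penadés, *Non-stationary parallel multisplitting AOR methods*, Electron. Trans. Numer. Anal., 4 (1996), pp. 1–13.

[6] L. Gemignani and F. Poloni, *Comparison theorems for splittings of M-matrices in (block) Hessenberg form*, arXiv:2106.10492, 2021.

[7] R. M. Jungers, *The Joint Spectral Radius: Theory and Applications*, Springer, Berlin, 2009.

[8] R. M. Jungers, A. D'Innocenzo, and M. D. Di Benedetto, *Modeling, analysis and design of linear systems with switching delays*, arXiv:1401.1673, 2014.

[9] P. J. Lanzkron, D. J. Rose, and D. B. Szyld, *Convergence of nested classical iterative methods for linear systems*, Numer. Math., 58 (1991), pp. 685–702.

[10] J. Mas, V. Migallón, J. Penadés, and D. B. Szyld, *Nonstationary parallel relaxed multisplitting methods*, Linear Algebra Appl., 241–243 (1996), pp. 733–747.

[11] T. Neary, *Undecidability in binary tag systems and the Post correspondence problem for five pairs of words*, in Proc. STACS 2015, LIPIcs 30, pp. 649–661.

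[12] D. P. O'Leary and R. E. White, *Multi-splittings of matrices and parallel solution of linear systems*, SIAM J. Algebraic Discrete Methods, 6 (1985), pp. 630–640.

[13] M. S. Paterson, *Unsolvability in 3 × 3 matrices*, Stud. Appl. Math., 49 (1970), pp. 105–107.

[14] J. N. Tsitsiklis and V. D. Blondel, *The Lyapunov exponent and joint spectral radius of pairs of matrices are hard, when not impossible, to compute and to approximate*, Math. Control Signals Systems, 10 (1997), pp. 31–40.

[15] P. Turakainen, *Generalized automata and stochastic languages*, Proc. Amer. Math. Soc., 21 (1969), pp. 303–309.

[16] R. S. Varga, *Matrix Iterative Analysis*, Prentice-Hall, Englewood Cliffs, NJ, 1962.
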